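# Exactly when certified defences hurt generalisation and fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained against a convex relaxation of an $\ell_2$ adversary are observed to be less accurate, less robust and less fair than adversarially trained ones. We determine when this cost is unavoidable for high-dimensional classes that satisfy concentration of measure. Whether two classes can both be robust is decided by their Wasserstein distance. We prove that, once one class must be certified, this distance is replaced by a weak transport cost that only convex functions can witness. Once both must be certified, it is replaced by the distance between the class means. The impossibility results hold for all networks of subexponential size, whatever their depth, weights or training. On Gaussian classes, networks of polynomial size attain every threshold. It follows that the optimal certified accuracy is the weight of a maximum independent set of classes, and that optimal certified training can drive the standard accuracy of a class to zero on a robustly separable task. We also show that neither relaxing fewer neurons nor perturbing orthogonally to the signal removes the gap.

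## 1 Introduction

A classifier is robust at an input $x$ if it predicts the correct label on the whole ball $\mathcal B_\epsilon(x)=\{\xi:\|\xi-x\|\le\epsilon\}$, where $\|\cdot\|$ is the Euclidean norm. Adversarial training [20] yields networks that appear robust, but gives no proof. Certified defences such as COAP [30], IBP [15] and CROWN-IBP [33] replace each ReLU by a convex relaxation, and train until the relaxation proves robustness.

De Bartolomeis, Clarysse, Yang and Sanyal [12] measured the price of this proof. On image data and on two concentric spheres, certified defences had larger standard and robust error than adversarial training. They were also far less fair: on MNIST, the accuracy of the worst class fell to zero. The authors proposed two causes, the number of relaxed neurons and the alignment of the perturbations with the signal. They proved a gap for one neuron after one gradient step. This leaves open whether a better architecture, a better optimiser or more data would remove the gap and, if not, which distributions and which classes must suffer.

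We answer these questions for concentrated classes. For distributions $\mu,\nu$ on $\mathbb R^d$, consider

$$\sup_\varphi\ \mathbb E_\mu\varphi-\mathbb E_\nu\varphi. \tag{1}$$

We write $W_{\rm lip}$, $W_{\rm cvx}$ or $W_{\rm lin}$ for this quantity when $\varphi$ ranges over all $1$-Lipschitz functions, the convex ones, or the linear ones. Thus $W_{\rm lip}$ is the Wasserstein distance, $W_{\rm lin}$ is the distance between the means, and $W_{\rm lin}\le W_{\rm cvx}\le W_{\rm lip}$. The middle quantity is the weak transport cost of Gozlan et al. [16]. It is asymmetric, and vanishes when $\nu$ is obtained from $\mu$ by adding conditionally centred noise. Table 1 summarises the role of each distance.

| Class $i$ | Class $j$ | Jointly achievable if and only if |
|---|---|---|
| robust | accurate | $W_{\rm lip}(\mu_i,\mu_j)>\epsilon$ |
| robust | robust | $W_{\rm lip}(\mu_i,\mu_j)>2\epsilon$ |
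| certified | accurate | $W_{\rm cvx}(\mu_i,\mu_j)>\epsilon$ |
| certified | robust | $W_{\rm cvx}(\mu_i,\mu_j)>2\epsilon$ |
| certified | certified | $W_{\rm lin}(\mu_i,\mu_j)>2\epsilon$ |

*Table 1: Thresholds in high dimension, up to a vanishing window. Below a threshold, one of the two guarantees fails on almost all of its class. The first two rows are classical. Necessity in the fourth row assumes that class $j$ is strongly log-concave.*

The paper makes three contributions.

- In Section 2, we establish the last three rows of Table 1, with a matching construction for any number of classes. We deduce the optimal certified accuracy and two unfairness results.
- In Section 3, we examine the two causes proposed in [12]. On the spheres, certification requires exponentially *many* relaxed neurons. Perturbations along the signal are harmless there, while perturbations orthogonal to it are not.
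- In Section 4, we give the distribution-free structure theorem behind the lower bounds. It also covers multi-neuron relaxations.

### 1.1 Related work

**Limits of convex relaxations** Salman et al. [27] show that even the optimal single-neuron relaxation is loose on trained networks. Chiu et al. [10] explain how it can lose a factor $\sqrt d$ for $\ell_2$ balls. Other limitations concern a given network or function [4, 21], or interval bounds [23]. In the opposite direction, sufficiently large certified networks are universal approximators [3]. We fix only the data distribution and optimise over all networks of subexponential size.

**Optimal transport and concentration** The best uncertified robust accuracy is described by optimal transport [7, 26] and by conflict graphs [11]. Concentration of measure limits it [14], and the first two rows of Table 1 follow from an argument that goes back to Marton [22]. Our data assumption is essentially that of Bubeck and Sellke [9]. Pfrommer et al. [25] certify one class with input-convex networks [2], and note that these can certify a ring but not its centre. We show that general networks obey the same restriction in high dimension.

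**Fairness and stability** Class-wise disparities are known for adversarial training [32] and for randomised smoothing [24]. The disparity proved here occurs on tasks that have a small, fair and robust classifier. Xiao et al. [31] train networks to have few unstable neurons and prune the stable ones. The role of unstable neurons is studied experimentally in [12, 13].

## 2 High dimensions: three distances decide accuracy, robustness and fairness

**Networks and certificates** A network has $N$ hidden neurons $z_n=\mathrm{ReLU}(\hat z_n)$. Each $\hat z_n$ is affine in the input and in $z_1,\dots,z_{n-1}$. The logits $f_1,\dots,f_K$ are affine in the input and in all neurons. Depth and weights are unrestricted, and ties count as errors.

At a point $x$, the relaxation treats the input $\xi$ and the $z_n$ as variables, starting from the exact constraint $\xi\in\mathcal B_\epsilon(x)$. For $n=1,\dots,N$, it computes the minimum $\ell_n$ and maximum $u_n$ of $\hat z_n$ under the constraints so far, and adds

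$$(\hat z_n,z_n)\in\operatorname{conv}\{(s,\mathrm{ReLU}(s)):\ell_n\le s\le u_n\}. \tag{2}$$

The *certified margin* of $(x,y)$ is the minimum of $f_y-f_k$ over the feasible set and over $k\ne y$. The point is *certified* if this margin is positive. This is the optimal single-neuron relaxation [27], so the margins computed by COAP, IBP and CROWN-IBP are never larger.

Class $k$ has prior $\pi_k>0$, law $\mu_k$ and mean $m_k$. We write $\mathrm{Acc}_k\ge\mathrm{Rob}_k\ge\mathrm{Cert}_k$ for its standard, robust and certified accuracy.

**Data model** A law is *$\sigma$-concentrated* if $\mathbb E e^{\lambda(\varphi-\mathbb E\varphi)}\le e^{\lambda^2\sigma^2/2}$ for every $1$-Lipschitz $\varphi$ and every $\lambda\in\mathbb R$. Standard examples [5, 8] are:

- the uniform law on a sphere of radius $R$, with $\sigma=R/\sqrt{d-1}$;
- *$\sigma$-strongly log-concave* laws, which have a density $e^{-\Psi(x)-\|x\|^2/2\sigma^2}$ with $\Psi:\mathbb R^d\to(-\infty,\infty]$ convex, including Gaussians with covariance $0\prec\Sigma\preceq\sigma^2I$;
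- images of these under $1$-Lipschitz maps.

In the *high-dimensional regime*, $K$, $\epsilon$ and the priors are fixed, while $\sigma^2\log(N+2)\to0$. At the usual scale $\sigma\asymp d^{-1/2}$, this allows $N=e^{o(d)}$.

**Certification hurts standard and robust accuracy** Our main theorem is non-asymptotic.

**Theorem 2.1.** *Let classes $i\ne j$ be $\sigma$-concentrated, and evaluate the distances at $(\mu_i,\mu_j)$. Every network with at most $N$ neurons satisfies the following, with $M=2N+1$.*

*(a) For standard accuracy,*
$$\mathrm{Cert}_i\cdot\mathrm{Acc}_j\le M^2\exp\Big(-\frac{(\epsilon-W_{\rm cvx})_+^2}{4\sigma^2}\Big).$$

*(b) If $\mu_j$ is $\sigma$-strongly log-concave,*
$$\min(\mathrm{Cert}_i,\mathrm{Rob}_j)\le 3M\exp\Big(-\frac{(2\epsilon-W_{\rm cvx})_+^2}{18\sigma^2}\Big).$$

*(c) For certified accuracy on both classes,*
$$\min(\mathrm{Cert}_i,\mathrm{Cert}_j)\le 2M\exp\Big(-\frac{(2\epsilon-W_{\rm lin})_+^2}{8\sigma^2}\Big).$$

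The bounds concern population accuracies and hold for every choice of weights. No optimiser or sample size can evade them.

Take the concentric spheres of [12, 14], with fixed radii $R_1<R_2$ and $0<\epsilon<(R_2-R_1)/2$. Interpolating each coordinate of $\|x\|^2$ gives a perfectly robust network with $O(d^{3/2})$ neurons. However, $W_{\rm cvx}(\mu_1,\mu_2)=0$. Indeed, for convex $\varphi$ and a uniform unit vector $\theta$, the function $s\mapsto\mathbb E\varphi(s\theta)$ is even and convex, hence non-decreasing for $s\ge0$. So a network of size $e^{o(d)}$ that certifies one per cent of the inner sphere misclassifies almost all of the outer sphere, without any attack.

The training data need not reveal this. For each outer training point $R_2\theta$, take the neuron $\mathrm{ReLU}(\theta^\top x-R_1-\epsilon)$. Comparing their sum with a small positive threshold certifies the whole training set. A net of $e^{O(d)}$ directions $\theta$ certifies the whole distribution, so the exponential scale of $N$ is the right one.

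**The thresholds are exact** Assign each class $k$ one guarantee: accurate ($r_k=0$), robust ($r_k=\epsilon$) or certified ($r_k=\epsilon$). For a pair of classes, let $D_{ij}$ be $W_{\rm lin}$ if both are to be certified, $W_{\rm cvx}(\mu_i,\mu_j)$ if only $i$ is, and $W_{\rm lip}$ if neither is.

**Theorem 2.2.** *Let all classes be $\sigma$-concentrated, let $\eta\in(0,1)$ and put $L=2+\log(K/\eta)$. Suppose that every pair satisfies*
$$D_{ij}\ge r_i+r_j+22\sigma L.$$
*Then a single network gives every class its guarantee with probability at least $1-\eta$. Its certificates use the bounds $\ell_n,u_n$ of a fixed set of fewer than $K^2$ neurons. If the classes are Gaussian with covariances $0\prec\Sigma_k\preceq\sigma^2I$, it has two hidden layers and $O(K^2d^2(1+\epsilon/\sigma))$ neurons.*

We do not bound the total size for general concentrated classes. However, Theorem 2.1 remains true when $N$ counts only the neurons whose bounds are used (Section 4.1). In that measure, the two theorems match without the Gaussian assumption.

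For Gaussians with diagonal covariances and coordinate standard deviations $s_{ia}$ and $s_{ja}$, Appendix B.3 gives, up to an additive $O(\sigma)$,

$$W_{\rm lip}\approx\Big(W_{\rm lin}^2+\sum_a(s_{ia}-s_{ja})^2\Big)^{1/2},\qquad W_{\rm cvx}\approx\Big(W_{\rm lin}^2+\sum_a(s_{ia}-s_{ja})_+^2\Big)^{1/2}. \tag{3}$$

A robust classifier can use every difference in variance. Certifying class $i$ leaves only the directions in which class $i$ varies more. Certifying both classes leaves none.

**Certification hurts fairness** The accuracy discrepancy [12, 28] of class-wise accuracies $a_k$ is $1-\min_ka_k/\sum_k\pi_ka_k$.

**Corollary 2.3.** *In the high-dimensional regime, suppose that each $\|m_i-m_j\|$ converges to a limit other than $2\epsilon$. Join classes $i\neq j$ by an edge if this limit is below $2\epsilon$.*

1. *The best certified accuracy $\sum_k\pi_k\mathrm{Cert}_k$ converges to the largest total prior of an independent set. A linear classifier attains this limit.*
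2. *If there is an edge, then any networks whose certified accuracy stays bounded away from zero have certified accuracy discrepancy tending to $1$.*

In particular, reweighting the classes cannot spread the loss evenly. For example, split the coordinates into $K$ equal blocks. Let class $k$ be a centred Gaussian with standard deviation $2/\sqrt d$ on block $k$ and $1/\sqrt d$ elsewhere, and fix $0<\epsilon<1/(2\sqrt K)$. The task is symmetric in the classes. By (3) and Theorem 2.2, a small network makes all classes robust and certifies any chosen one. No network of size $e^{o(d)}$ certifies one per cent of two classes.

The classes themselves need not be concentrated. Suppose that, given a latent variable $S$ that determines the label, the input is $\sigma$-concentrated with mean $m(S)$. Let $\eta\in(0,1)$ and $t=\sigma\sqrt{2\log(2M/\eta)}\le\epsilon$. Then the certified accuracy is at most $\eta$ plus the best robust accuracy of any classifier on the pairs $(m(S),y)$ at radius $\epsilon-t$ (Appendix A.3).

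Certified training also transfers the unfairness to standard accuracy. For two classes, the *certified loss* is $\mathbb E\log(1+e^{-g(x,y)})$, where $g$ is the certified margin or any lower bound on it.

**Corollary 2.4.** *In the high-dimensional regime, let $K=2$, $\pi_1>1/2$ and $\limsup W_{\rm cvx}(\mu_1,\mu_2)<\epsilon$. Asymptotically, no network has a smaller certified loss than the best constant predictor. Any networks that approach this loss satisfy $\mathrm{Acc}_1\to1$ and $\mathrm{Acc}_2\to0$.*

On the spheres, a prior of $0.51$ on the inner class therefore makes optimal certified training erase the outer class. The adversarial training loss, by contrast, can be made arbitrarily small.

## 3 Causes: relaxed constraints and signal alignment

**Certification needs more relaxed neurons** Call neuron $n$ *relaxed* at $x$ if $0\in[\ell_n,u_n]$. The first hypothesis of [12] suggests building a large network in which few neurons are relaxed at any one input. On concentrated classes, the extra size gains nothing.

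**Theorem 3.1.** *Consider two $\sigma$-concentrated classes and a network of any size. Let $U$ be the expected number of relaxed neurons at radius $\epsilon$, summed over the two classes. Let $0<t<\epsilon$ satisfy $p:=e^{-t^2/8\sigma^2}\le1/6$. Then there is a network with at most $2U$ neurons whose standard, robust and certified accuracies on each class, at radius $\epsilon-t$, are at least those of the original network at radius $\epsilon$, minus $(4U+1)p$.*

On the spheres, take $t=\epsilon/2$ and apply Theorem 2.1(a) to the smaller network. For large $d$, every network with $\mathrm{Cert}_1,\mathrm{Acc}_2\ge1/2$ satisfies
$$4U+1\ge\tfrac14\exp\Big(\frac{(d-1)\epsilon^2}{32R_2^2}\Big).$$
A successful certified defence must thus relax exponentially many neurons per input on average.

**Alignment is not the obstruction** On the spheres, the signal direction at $x$ is $\theta=x/\|x\|$. We test the second hypothesis by replacing $\mathcal B_\epsilon(x)$ with its radial part or with its tangential part.

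**Proposition 3.2.** *Consider the spheres with fixed $R_1<R_2$ and $0<\epsilon<(R_2-R_1)/2$.*

1. *For the threat model $\{x+s\theta:|s|\le\epsilon\}$, a network with $2d$ neurons has $\mathrm{Cert}_1,\mathrm{Cert}_2\ge1-e^{-\Omega(d)}$.*
2. *For the threat model $\{x+\delta:\delta\perp\theta,\ \|\delta\|\le\epsilon\}$, every network has $\mathrm{Cert}_1\cdot\mathrm{Acc}_2\le2M^2e^{-(d-1)\epsilon^2/16R_2^2}$, with $M=2N+1$.*

These statements concern the best possible network. They are compatible with the effect of alignment on gradient descent proved in [12].

## 4 Theoretical results for general convex relaxations

### 4.1 Relaxations as bounding schemes

We use only one property of the relaxation. Let $\mathcal B(x)$ be an arbitrary perturbation set.

**Definition 4.1.** A *bounding scheme* of length $M$ consists of Borel functions $h_k:\mathbb R^d\to\mathbb R$ and Borel bounds $b_k:\mathbb R^d\to(-\infty,\infty]$, for $k=1,\dots,M$, with the following property. Suppose that points $\xi_a$ satisfy $h_l(\xi_a)\le b_l(x)$ for all $l<k$, and that a convex combination $\sum_a\lambda_a\xi_a$ lies in $\mathcal B(x)$. Then

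$$\sum_a\lambda_ah_k(\xi_a)\le b_k(x). \tag{4}$$

The points $\xi_a$ may be far from $x$. Only their average has to be an allowed perturbation.

The relaxation (2) is a scheme of length $2N+1$. Its functions are $\hat z_1,-\hat z_1,\dots,\hat z_N,-\hat z_N$ and finally $f_j-f_i$. Its bounds are the corresponding maxima in the relaxation. To check (4), note that the true activations at each $\xi_a$ satisfy all earlier constraints (2). By convexity, so does their average. The input part of this average lies in $\mathcal B(x)$, so the average is feasible. Since $h_k$ is affine in the variables of the relaxation, (4) follows.

The same argument applies in two other cases. If neurons outside a fixed set $J$ receive only the constraints $z_n\ge0$ and $z_n\ge\hat z_n$, the length is $2|J|+1$. The multi-neuron relaxation of [29] bounds signed sums of at most $r$ pre-activations, and then imposes convex constraints valid under these bounds. Listing these sums layer by layer gives $M\le(2N+1)^r$. Theorem 2.1 holds for every scheme, with $M$ equal to its length.

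### 4.2 Certificates cover the other labels by convex sets

**Theorem 4.2.** *Consider a bounding scheme and any law $\mu$ with $\alpha:=\mu(b_M<0)>0$. There are convex sets $C_1,\dots,C_M$ and Borel sets $L_1,\dots,L_M$ such that*
$$\{h_M\ge0\}\subseteq\bigcup_kC_k,\qquad\mu(L_k)\ge\frac\alpha M,\qquad C_k\cap\mathcal B(x)=\emptyset\quad\text{for all }x\in L_k.$$

Take $h_M=f_j-f_i$. The region where class $j$ beats class $i$ is then covered by $M$ convex sets, each far from an $\alpha/M$ fraction of class $i$. Under concentration, a set that is far from such a fraction is nearly as far from almost all of the class. The distance to it is a convex test function in (1), which is why $W_{\rm cvx}$ appears.

The difficulty is that the relaxation changes with $x$ at every neuron. We freeze its bounds one at a time at a low quantile, losing mass $\alpha/M$ each time. The losses add up rather than multiply, so depth plays no role. This adapts the large-rectangle argument of Impagliazzo and Williams [18] from communication complexity.

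## 5 Conclusions

For concentrated classes, certification by these relaxations replaces Lipschitz test functions by convex ones for one class, and by linear ones for two. This identifies when certification costs accuracy, robustness and fairness, and which class bears the cost.

The results concern $\ell_2$ perturbations and are informative when $\epsilon$ is large compared with $\sigma\sqrt{\log N}$. We have not tested how far natural images satisfy this condition. Semidefinite relaxations such as [10] also constrain the average of $\|\xi_a-x\|^2$, so they fall outside Definition 4.1. Below our thresholds, a defence of subexponential size can succeed only with a certificate that falls outside this definition.

## A Impossibility results

Throughout the appendices, $\tau(p)=\sigma\sqrt{2\log(1/p)}$. The concentration facts that we use are collected in Lemma D.1.

### A.1 Proof of Theorem 4.2

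Put $p=\alpha/M$, $A_0=\{b_M<0\}$ and $G_0=\mathbb R^d$. For $k=1,\dots,M-1$, define
$$q_k=\inf\{q\in\mathbb R:\mu(A_{k-1}\cap\{b_k\le q\})\ge p\}\in(-\infty,\infty]$$
and
$$L_k=A_{k-1}\cap\{b_k\le q_k\},\qquad A_k=A_{k-1}\cap\{b_k\ge q_k\},$$
$$G_k=G_{k-1}\cap\{h_k\le q_k\},\qquad C_k=\operatorname{conv}(G_{k-1}\setminus G_k).$$
Finally, let $L_M=A_{M-1}$ and $C_M=\operatorname{conv}(G_{M-1}\cap\{h_M\ge0\})$.

By continuity of measure, $\mu(A_{k-1}\setminus A_k)\le p$. Hence $\mu(A_k)\ge\alpha-kp\ge p$ for $k<M$. If $q_k$ is finite, right-continuity gives $\mu(L_k)\ge p$. If $q_k=\infty$ or $k=M$, then $L_k=A_{k-1}$ and the same bound holds.

A point with $h_M\ge0$ lies either in $G_{M-1}$ or in some $G_{k-1}\setminus G_k$. So the sets $C_k$ cover $\{h_M\ge0\}$.

Let $x\in L_k$. Since $x\in A_{k-1}$, we have $b_l(x)\ge q_l$ for all $l<k$. Every $\xi\in G_{k-1}$ therefore satisfies $h_l(\xi)\le b_l(x)$ for all $l<k$. Suppose that $C_k$ meets $\mathcal B(x)$. If $k<M$, then (4) gives $b_k(x)>q_k$. If $k=M$, it gives $b_M(x)\ge0$. Both contradict $x\in L_k$. $\square$

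We also need the case of a point mass at $x$, where every $C_k$ misses $\mathcal B_\epsilon(x)$. Separating each $C_k$ from the ball gives the following. If $x$ is certified for class $i$, there are unit vectors $w_1,\dots,w_M$ with

$$\{f_j\ge f_i\}\subseteq\bigcup_{k=1}^M\{\xi:w_k^\top(\xi-x)\ge\epsilon\}. \tag{5}$$

### A.2 Proof of Theorem 2.1

Let $\alpha=\mathrm{Cert}_i$, and let $\beta$ be the relevant accuracy on class $j$. We may assume $\alpha,\beta>0$.

*Part (a).* Apply Theorem 4.2 with $\mu=\mu_i$ and $h_M=f_j-f_i$. The sets $C_k$ cover the correctly classified points of class $j$. So the closure of some $C_k$ has $\mu_j$-measure at least $\beta/M$.

The function $\varphi=\operatorname{dist}(\cdot,C_k)$ is convex and $1$-Lipschitz, so $\mathbb E_{\mu_i}\varphi-\mathbb E_{\mu_j}\varphi\le W_{\rm cvx}$. It vanishes on the closure of $C_k$. It is at least $\epsilon$ on $L_k$, and $\mu_i(L_k)\ge\alpha/M$. Lemma D.1(2) gives the claim.

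*Part (b).* Let $B$ be the set of points at which the network is robust for label $j$. Let $Q$ be the convex body that Lemma D.2 provides for $\mu_j$ and $B$. Put $\tau_*=\tau(\min(\alpha,\beta)/3M)$.

The function $\varphi=\operatorname{dist}(\cdot,Q)$ is convex and $1$-Lipschitz. By Lemma D.1(1), $\mathbb E_{\mu_j}\varphi\le\tau_*$, and so $\mathbb E_{\mu_i}\varphi\le W_{\rm cvx}+\tau_*$. By the same lemma, the infimum of $\varphi$ over the points certified for class $i$ is at most $W_{\rm cvx}+2\tau_*$. For any $\zeta>0$, we can thus choose a certified $x$ and an interior point $y$ of $Q$ with
$$\|x-y\|\le W_{\rm cvx}+2\tau_*+\zeta.$$
Choose $v$ with $\|v\|\le\epsilon$ and $\|y+v-x\|=(\|x-y\|-\epsilon)_+$.

By Lemma D.2, there is a $\sigma$-concentrated vector $Z$ with mean $y$ and $\mathbb P(Z\in B)\ge\beta/3$. When $Z\in B$, we have $f_j>f_i$ at $Z+v$. By (5), some $w_k$ then satisfies $w_k^\top(Z+v-x)\ge\epsilon$ with probability at least $\beta/3M$. Lemma D.1(1) gives $\epsilon\le\|y+v-x\|+\tau_*$. Letting $\zeta\to0$,
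$$\epsilon\le(W_{\rm cvx}+2\tau_*-\epsilon)_++\tau_*.$$
Whether or not the positive part vanishes, this implies $2\epsilon-W_{\rm cvx}\le3\tau_*$, which rearranges to the claim.

*Part (c).* Draw $X\sim\mu_i$ and $X'\sim\mu_j$ independently, and set
$$Z=X+X'-\tfrac12(m_i+m_j),\qquad p=e^{-(2\epsilon-W_{\rm lin})_+^2/8\sigma^2}.$$
Given $X$, the vector $Z-X$ is $\sigma$-concentrated and its mean has norm $W_{\rm lin}/2$. If $X$ is certified, each halfspace in (5) therefore contains $Z$ with conditional probability at most $p$. The usual union bound over the facets of a polytope [6] gives
$$\mathbb P\big(X\text{ is certified and }f_j(Z)\ge f_i(Z)\big)\le\alpha Mp.$$
Symmetrically, $\mathbb P(X'\text{ is certified and }f_i(Z)\ge f_j(Z))\le\beta Mp$. If both points are certified, one of these two events occurs. Hence $\alpha\beta\le(\alpha+\beta)Mp$, and $\min(\alpha,\beta)\le2Mp$. $\square$

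For the first two rows of Table 1, apply Lemma D.1(2) to the distance from the accurate, or robust, points of class $j$. Robust points of class $i$ are at distance at least $\epsilon$, or $2\epsilon$, from this set.

### A.3 Proofs of Corollaries 2.3 and 2.4

*Proof of Corollary 2.3.* By Theorem 2.1(c), there is $\eta\to0$, independent of the network, such that the classes with $\mathrm{Cert}_k>\eta$ form an independent set. This gives the upper bound in the first claim, and it gives the second claim.

Conversely, let $I$ be a non-empty independent set. Put $f_k(x)=m_k^\top x-\|m_k\|^2/2$ for $k\in I$. Set all other logits to $f_l-1$ for a fixed $l\in I$. For distinct $i,j\in I$, the function $(f_i-f_j)/\|m_i-m_j\|$ is $1$-Lipschitz and has mean $\|m_i-m_j\|/2$ under $\mu_i$. It thus exceeds $\epsilon$ with probability tending to $1$. The relaxation is exact for linear classifiers, so $\mathrm{Cert}_i\to1$ for all $i\in I$. $\square$

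For the latent-variable statement, call a value of $S$ good if its conditional certified accuracy exceeds $\eta$. By Theorem 2.1(c), good values with different labels have means more than $2(\epsilon-t)$ apart. So some classifier is robust at radius $\epsilon-t$ at all good means. The other values contribute at most $\eta$ to the certified accuracy.

*Proof of Corollary 2.4.* A lower bound on the margin only increases the loss, so it suffices to treat the certified margin itself. Let $\psi(s)=\log(1+e^{-s})$ and $F(s)=\pi_1\psi(s)+\pi_2\psi(-s)$. The function $F$ is strictly convex and coercive, with minimiser $s_0=\log(\pi_1/\pi_2)>0$. The best constant predictor has loss $F(s_0)$. Define
$$\eta=Me^{-(\epsilon-W_{\rm cvx})^2/8\sigma^2}\to0,\qquad s_*=\sup\{s:\mu_1(g(\cdot,1)>s)\ge\eta\}.$$
Then $\mu_1(g(\cdot,1)>s_*)\le\eta$.

For $s<s_*$, subtract $s$ from the logit $f_1$ and apply Theorem 2.1(a). This gives $\mu_2(f_1-f_2<s)\le\eta$, and hence $\mu_2(f_1-f_2<s_*)\le\eta$. Since $g(\cdot,2)\le f_2-f_1$, the certified loss is at least $(1-\eta)F(s_*)$. This proves the first claim.

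If the loss tends to $F(s_0)$, then $s_*\to s_0$. Eventually $s_*>0$, so $\mathrm{Acc}_2\le\eta$. Moreover, each misclassified point of class $1$ has loss at least $\psi(0)$ rather than $\psi(s_*)$. The total loss is thus at least
$$(1-\eta)F(s_*)+\pi_1(1-\mathrm{Acc}_1)\big(\psi(0)-\psi(s_*)\big),$$
which forces $\mathrm{Acc}_1\to1$. $\square$

## B Proof of Theorem 2.2

### B.1 Reduction to pairs

Call a subnetwork *input-convex* if all weights leaving its hidden neurons are non-negative. This includes affine functions. By induction over the neurons, the constraints $z_n\ge0$ and $z_n\ge\hat z_n$ alone force its relaxed output to be at least its true output at the input $\xi$.

For each pair of classes, we construct a subnetwork $g_{ij}=-g_{ji}$ such that, for both orderings of the pair:

1. with probability at least $1-3e^{-L}$ over $x\sim\mu_i$, we have $g_{ij}>0$ on $\mathcal B_{r_i}(x)$;
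2. $g_{ij}$ is input-convex if class $i$ is to be certified.

Given these subnetworks, set
$$f_i=-\sum_{j\ne i}\mathrm{ReLU}(-g_{ij}).$$
With probability at least $1-3Ke^{-L}\ge1-\eta$ over $x\sim\mu_i$, all $g_{ij}$ are positive on $\mathcal B_{r_i}(x)$. On this ball, $f_i=0$ and $f_j\le-g_{ij}<0$.

If class $i$ is to be certified, the relaxed value of $g_{ij}$ is at least $\min_{\mathcal B_\epsilon(x)}g_{ij}>0$. The neurons in $f_i$ then have negative upper bounds, so $f_i=0$ in the relaxation. The lower constraints give $f_j\le-g_{ij}<0$ in the relaxation. Hence $x$ is certified, using bounds only for the $K(K-1)$ outer neurons.

### B.2 Concentrated classes

Choose $\varphi$ in the family defining $D_{ij}$ with $\mathbb E_{\mu_i}\varphi-\mathbb E_{\mu_j}\varphi\ge r_i+r_j+4\sigma L$. Add a constant so that
$$\mathbb E_{\mu_i}\varphi\ge r_i+2\sigma L,\qquad\mathbb E_{\mu_j}\varphi\le-r_j-2\sigma L.$$
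Since $L\ge2$, we have $\tau(e^{-L})\le\sigma L$. So with probability at least $1-e^{-L}$ over $x\sim\mu_i$, we have $\varphi\ge\sigma L$ on $\mathcal B_{r_i}(x)$. Likewise, $\varphi\le-\sigma L$ on $\mathcal B_{r_j}(x)$ with the same probability under $\mu_j$.

Take a ball that contains $\mathcal B_\epsilon(x)$ with probability at least $1-e^{-L}$ under both classes. Let $g_{ij}$ be a network within $\sigma L/2$ of $\varphi$ on this ball. If $\varphi$ is affine, use $\varphi$ itself. If it is convex, use a maximum of finitely many affine functions. This maximum is input-convex when computed by the recursion $\max(g,a)=a+\mathrm{ReLU}(g-a)$, where $g$ is the running maximum and $a$ is affine. Both properties follow.

### B.3 Gaussian classes

Pairs of certified classes need no neurons, so two cases remain. In the *convex case*, only $i$ is to be certified. In the *Lipschitz case*, neither class is.

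**A coupling** The coupling below is the Gaussian Wasserstein projection in the convex order; see [1]. We derive the facts that we need. Minimise
$$\operatorname{tr}(T\Sigma_j)+\operatorname{tr}(T^{-1}\Sigma_i)$$
over symmetric $T\succeq I$ in the convex case, and over $T\succ0$ in the Lipschitz case. A minimiser exists because both covariances are positive definite. Put $H=T-I$. The gradient at the minimiser is $\Gamma=\Sigma_j-T^{-1}\Sigma_iT^{-1}$. In the convex case, optimality gives $\Gamma\succeq0$ and $\operatorname{tr}(H\Gamma)=0$, so $H\Gamma=0$. In the Lipschitz case, $\Gamma=0$.

Draw independent $Y\sim\mathcal N(0,T^{-1}\Sigma_iT^{-1})$ and $G\sim\mathcal N(0,\Gamma)$, so that $HG=0$. With $\delta=m_i-m_j$, put
$$X=m_i+TY\sim\mu_i,\qquad X'=m_j+Y+G\sim\mu_j,\qquad V=X-\mathbb E[X'\mid X]=\delta+HY.$$
Let $D^2=\mathbb E\|V\|^2$. Then $D\ge\|\delta\|$. Also $D\ge D_{ij}$, by Jensen's inequality in the convex case and because $V=X-X'$ in the Lipschitz case.

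**A separating quadratic** We use a transport potential at an intermediate time of the displacement interpolation. Set
$$t=\frac{D-r_i-r_j}2\ge11\sigma L,\qquad\lambda=\frac{r_j+t}D,\qquad c=m_j+\lambda\delta,\qquad A=H(I+\lambda H)^{-1}.$$
Then $1-\lambda=(r_i+t)/D$. Since $H\succ-I$, we have $-I/(1-\lambda)\preceq A\preceq I/\lambda$. In the convex case, $A\succeq0$. Define
$$q(\xi)=\delta^\top(\xi-c)+\tfrac12(\xi-c)^\top A(\xi-c)-\kappa,$$
$$Z=X-(1-\lambda)V=c+(I+\lambda H)Y,\qquad Z'=X'+\lambda V=Z+G.$$
Since $AG=0$, we have $\nabla q(Z)=\nabla q(Z')=V$ and $q(Z')=q(Z)+\delta^\top G$. Choose $\kappa$ so that $\mathbb Eq(Z)=\mathbb Eq(Z')=0$.

Expand $q$ around $Z$ and around $Z'$, and use the bounds on $A$. The terms linear in the perturbation cancel, leaving
$$\min_{\mathcal B_{r_i}(X)}q\ \ge\ \Xi:=q(Z)+\frac{1-\lambda}2\|V\|^2-\frac{r_i^2}{2(1-\lambda)},$$
$$\max_{\mathcal B_{r_j}(X')}q\ \le\ \Xi':=q(Z')-\frac\lambda2\|V\|^2+\frac{r_j^2}{2\lambda}.$$
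We have
$$\mathbb E\Xi=\frac D2\Big(r_i+t-\frac{r_i^2}{r_i+t}\Big)\ge\frac{Dt}2,$$
and likewise $\mathbb E\Xi'\le-Dt/2$.

The vector $V$ is affine in $X$. It is also affine in $X'$, because $V=\delta+H(X'-m_j)$. So $\Xi$ is a quadratic polynomial in $X$, and $\Xi'$ is one in $X'$. By the chain rule, both have gradient $V$. The Gaussian Poincaré inequality [5] bounds both variances by $\sigma^2\mathbb E\|V\|^2=\sigma^2D^2$.

A quadratic polynomial $P$ in a Gaussian vector satisfies $\|P\|_L\le(L-1)\|P\|_2$ for $L\ge2$ [19, Theorem 5.10]. By Markov's inequality, each of $\Xi$ and $\Xi'$ is within $eL\sigma D\le Dt/4$ of its mean with probability at least $1-e^{-L}$. On these events, $q\ge Dt/4$ on $\mathcal B_{r_i}(X)$ and $q\le-Dt/4$ on $\mathcal B_{r_j}(X')$.

**The network** Let $y_a$ be the coordinates of $\xi-c$ in an eigenbasis of $A$. Then $q$ is an affine function plus $\frac12\sum_a\gamma_ay_a^2$, with $|\gamma_a|\le D/t$. For each class, with probability at least $1-2e^{-L}$, every point of the perturbation ball has
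$$|y_a|\le\rho:=2D+\sigma\sqrt{2L+2\log d}\qquad\text{for all }a.$$
Replace each $y_a^2$ by its piecewise linear interpolant on $[-\rho,\rho]$, with spacing at most $t/\sqrt d$. The total error is at most $d\cdot\frac D{2t}\cdot\frac{t^2}{4d}=Dt/8$, which gives the first property.

Each interpolant is an affine function plus a non-negative combination of ReLUs. In the convex case all $\gamma_a\ge0$, which gives the second property. Since $D/t\le2+\epsilon/\sigma$, the number of neurons is $O(d^{3/2}\rho/t)=O(d^2(1+\epsilon/\sigma))$. $\square$

**Derivation of (3)** Suppose $D>44\sigma$, and construct $q$ with $L=2$, $r_j=0$ and $r_i=D-44\sigma$. The distance to $\{q\le0\}$ is an admissible test function in (1). Lemma D.1(1) then gives $D_{ij}\ge D-O(\sigma)$, which is trivial if $D\le44\sigma$. For diagonal covariances, the optimality conditions hold with $T_{aa}=\max(1,s_{ia}/s_{ja})$ in the convex case and $T_{aa}=s_{ia}/s_{ja}$ in the Lipschitz case. Computing $D$ gives (3).

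## C Relaxed constraints and signal alignment

### C.1 Proof of Theorem 3.1

Write $I_n(x,r)$ for the interval $[\ell_n,u_n]$ computed on $\mathcal B_r(x)$. By induction on $n$, enlarging the ball enlarges all intervals and feasible sets. Note that $2\tau(p)=t$.

First fix one class, with law $\mu$ and expected number $U_\mu$ of relaxed neurons. For each neuron, choose a sign $s_n$ with $\mu(s_n\hat z_n\ge0)\ge1/2$. Let $E_n$ be the set of $x$ for which $I_n(x,\epsilon-t)$ contains a number $v$ with $s_nv\le0$. If $\operatorname{dist}(x,E_n)<t$, then $I_n(x,\epsilon)$ also contains such a number.

Call $n$ *heavy* if $\mu(E_n)\ge p$. By Lemma D.1(3), with probability at least $1-2p$, the point $x$ is at distance less than $t$ from both $E_n$ and $\{s_n\hat z_n\ge0\}$. Then $0\in I_n(x,\epsilon)$. So each heavy neuron is relaxed with probability at least $1/2$.

Partition the other neurons greedily into *full groups*, whose sets $E_n$ have a union of measure in $[p,2p)$, and one remainder, whose union has measure below $p$. Let $E$ be the union for a full group. With probability at least $1-3p\ge1/2$, we have $x\notin E$ and $\operatorname{dist}(x,E)<t$. Some neuron of the group then has $\operatorname{dist}(x,E_n)<t$ and $s_n\hat z_n(x)>0$, so it is relaxed.

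The number of heavy neurons plus the number of full groups is therefore at most $2U_\mu$. Outside an exceptional set of measure at most $(4U_\mu+1)p$, every non-heavy neuron has the strict sign $s_n$ throughout $I_n(x,\epsilon-t)$.

Do this for both classes. Let $J$ be the set of neurons that are heavy for either class, so that $|J|\le2U$. To *prune* a neuron, replace its ReLU by the identity if $s_n=1$, and by zero if $s_n=-1$. At a non-exceptional $x$, pruning neurons outside $J$ according to the signs of its class does not change the function on $\mathcal B_{\epsilon-t}(x)$. It does not change the relaxation either, because the constraint $\hat z_n\in[\ell_n,u_n]$ is implied by the earlier ones.

If the signs of the two classes agree outside $J$, prune all neurons outside $J$. The resulting network has the required accuracies.

Otherwise, let $n\notin J$ be the first neuron on which the signs disagree. Prune the earlier neurons outside $J$, and discard neuron $n$ and all later ones. Use the logits $f_1=s_n\hat z_n$ and $f_2=0$, where $s_n$ is the sign for class $1$. This network is certified at radius $\epsilon-t$ at every non-exceptional point of both classes. $\square$

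### C.2 Proof of Proposition 3.2

*Part 1.* Compute $\|\xi\|_1=\sum_a(\mathrm{ReLU}(\xi_a)+\mathrm{ReLU}(-\xi_a))$. At $x=R_2\theta$, input-convexity shows that its relaxed value is at least $(R_2-\epsilon)\|\theta\|_1$.

At $x=R_1\theta$, the upper constraint of each neuron is affine along the perturbation segment and exact at both endpoints. The relaxed value is therefore at most $(R_1+\epsilon)\|\theta\|_1$.

The function $\|\theta\|_1/\sqrt d$ is $1$-Lipschitz and has mean at least $\sqrt{2/\pi}$. By concentration, the threshold $\frac12(R_1+R_2)\mathbb E\|\theta\|_1$ certifies each class with probability $1-e^{-\Omega(d)}$.

*Part 2.* Let $\alpha=\mathrm{Cert}_1$ and $\beta=\mathrm{Acc}_2$ be positive. As in Appendix A.2, Theorem 4.2 gives a convex set $C$ whose closure has $\mu_2$-measure at least $\beta/M$. This set misses the tangential disc at $x$ with $\mu_1$-probability at least $\alpha/M$.

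For $x=R_1\theta$, put $x_\pm=(R_1\pm\epsilon/2)\theta$. Suppose that both points are at distance less than $\epsilon/2$ from $C$. Then $C$ contains points of $\mathcal B_\epsilon(x)$ on both sides of the tangent hyperplane, and by convexity it meets the disc. Hence, for one choice of sign, $\operatorname{dist}(x_\pm,C)\ge\epsilon/2$ with probability at least $\alpha/2M$.

The law $\nu$ of this point is uniform on a sphere of radius at most $R_2$. So it is $\sigma$-concentrated with $\sigma=R_2/\sqrt{d-1}$, and $W_{\rm cvx}(\nu,\mu_2)=0$. Lemma D.1(2), applied to $\operatorname{dist}(\cdot,C)$, gives the claim. $\square$

## D Auxiliary lemmas

### D.1 Consequences of concentration

**Lemma D.1.** *Let $\mu,\nu$ be $\sigma$-concentrated, let $\varphi$ be $1$-Lipschitz, and let $p,p'\in(0,1]$.*

1. *For $s\ge0$, we have $\mu(\varphi\ge\mathbb E_\mu\varphi+s)\le e^{-s^2/2\sigma^2}$. Hence $\mu(\varphi\ge a)\ge p$ implies $\mathbb E_\mu\varphi\ge a-\tau(p)$, and $\mu(\varphi\le a)\ge p$ implies $\mathbb E_\mu\varphi\le a+\tau(p)$.*
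2. *If $\mu(\varphi\ge s)\ge p$, $\nu(\varphi\le0)\ge p'$ and $\mathbb E_\mu\varphi-\mathbb E_\nu\varphi\le D$, then $pp'\le e^{-(s-D)_+^2/4\sigma^2}$.*
3. *If $\mu(E)\ge p$, then $\mu(\operatorname{dist}(\cdot,E)<2\tau(p))\ge1-p$.*

*Proof.* The first claim is the Chernoff bound, applied to $\pm\varphi$. It gives
$$s-D\le\tau(p)+\tau(p')\le2\sigma\sqrt{\log(1/pp')},$$
which is the second claim. For the third, $\operatorname{dist}(\cdot,E)$ has mean at most $\tau(p)$, and exceeds its mean by $\tau(p)$ or more with probability at most $p$. $\square$

### D.2 Log-concave laws with a prescribed mean

The next lemma replaces a martingale coupling with strongly log-concave conditional laws, an idea used by Hua, Song and Tudose [17]. We need only one conditional law, which has a direct construction.

**Lemma D.2.** *Let $\nu$ be $\sigma$-strongly log-concave, and let $\nu(B)=\beta>0$. There is a convex body $Q$ with $\nu(Q)\ge\beta/3$ such that every interior point of $Q$ is the mean of a $\sigma$-strongly log-concave law that gives $B$ mass at least $\beta/3$.*

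*Proof.* Choose a compact convex subset $Q_0$ of the support of $\nu$ with $\nu(B\cap Q_0)\ge2\beta/3$. Among compact convex sets $Q\subseteq Q_0$, maximise
$$\nu(B\cap Q)-\tfrac\beta3\nu(Q).$$
Since $\nu$ has a density, this functional is continuous in the Hausdorff metric. A maximiser exists by the Blaschke selection theorem. Its value is at least $\beta/3$, so $\nu(Q)\ge\beta/3$ and $Q$ has non-empty interior.

Every halfspace $P$ satisfies $\nu(B\cap Q\cap P)\ge\frac\beta3\nu(Q\cap P)$. Otherwise, removing $P$ from $Q$ would increase the functional.

Let $\nu_w$ be the law proportional to $e^{w^\top\xi}\mathbf 1_Q(\xi)\,\nu(d\xi)$. It is $\sigma$-strongly log-concave. The identity
$$e^{w^\top\xi}=\int_0^\infty\mathbf 1\{e^{w^\top\xi}\ge s\}\,ds$$
writes the weight as a mixture of halfspace indicators when $w\ne0$. Hence $\nu_w(B)\ge\beta/3$. For $w=0$, the same bound holds because the maximum is positive.

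Finally, let $y$ be an interior point of $Q$. The density of $\nu$ is positive near $y$, so the smooth function $w\mapsto\log\int_Qe^{w^\top(\xi-y)}\nu(d\xi)$ tends to infinity with $\|w\|$. Its gradient vanishes at a minimiser $w$, which says that $\nu_w$ has mean $y$. $\square$
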